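# Diffusion Models Have Only One Conservation Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Along a degraded memoryless noise path, the area under the generalized extrinsic information transfer (GEXIT) curve of a source is its entropy. We ask whether the marginal posteriors conserve anything else when the noise is changed, and show that they do not. Suppose that a quantity, linear or not, can be read from the law of these posteriors under each of two disjoint noise paths, with continuity that is uniform in the sequence length. Then it is a function of the entropy per token and of the posterior laws at the two shared endpoints. If it can be read from the GEXIT curves, it is a function of the entropy alone. The main step is a realization theorem: up to scale, any smooth function of the channel that vanishes near pure noise is the difference between the information rates of two sequences of sources, on all channels at once. In particular, the masked, uniform and Gaussian curves of a source can be perturbed independently, subject only to keeping their areas equal.

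## 1 Introduction

The autoregressive chain rule returns the same entropy in every variable order, and invariance of this kind essentially characterizes entropy [2, 3]. A diffusion model replaces the variable order by a noise path. Aharoni and Pfister [1] used the GEXIT area theorem of coding theory [4, 5] to describe the corresponding invariance. Under masked, uniform or Gaussian noise, a curve computed from single-token posteriors integrates to the entropy. With model posteriors, it integrates to the cross-entropy.

These curves carry much more than an area. In [1] they are compared on a common uncertainty axis and used to build equal-information sampling schedules. The posteriors behind them also determine every token-level denoising loss. One would like to know which of these quantities belong to the data and which belong to the noise.

> **Is entropy the only quantity that the marginal posteriors conserve when the noise is changed?**

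There is reason to expect others. For a source of finite length, mutual information is a polynomial along mixtures of channels, so its values near one channel determine its values everywhere. We show that this rigidity disappears for long sequences.

The idea is to superpose codes. A random tree code with cumulative rates $r_1<\dots<r_m$ conveys, per token, the information
$$
J_m-\max(0,\,J_1-r_1,\dots,J_m-r_m),
$$
where the $J_\ell$ are single-letter mutual informations of the channel. Concatenating codes with different rates convolves the maximum with a density on rates. The maximum is a fundamental solution of a differential operator, so this convolution can be inverted.

The paper has four results.

- **Realization.** The mutual information of a source can be perturbed by an arbitrary smooth function of the channel that vanishes near pure noise (Theorem 3.1).
- **A converse to the area theorem.** Equal area is the only constraint on small smooth perturbations of the curves of several noises (Theorem 3.2).
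- **Classification.** Entropy and the endpoint posteriors generate all conserved quantities, including nonlinear ones (Theorem 3.3 and Corollary 3.4).
- **Necessity of a path.** Entropy can be read from a set of channels only if that set links pure noise to clean data without a gap (Corollary 3.5).

## 2 Background: GEXIT Profiles

### 2.1 Notation

The alphabet $\mathcal X$ has $q\ge2$ symbols. Its probability simplex $\Delta$ has vertices $e_x$ and center $u$, and carries the $\ell^1$ norm $|\cdot|$. For measures on $\Delta$, we write $\|\nu-\nu'\|$ for the Wasserstein-1 distance and $\langle\nu,\varphi\rangle=\int\varphi\,d\nu$. For $w\in\mathbb R^{\mathcal X}$ and $p\in\Delta$, put
$$
\hat w=\sum_x w(x)\,\delta_{e_x},\qquad \sigma_p=\delta_p-\hat p .
$$

A channel $C$ maps $\mathcal X$ to a standard Borel space, and $I_C(p)$ is its mutual information under the prior $p$. We compare channels by
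$$
D(C,C')=\max_{p\in\Delta}|I_C(p)-I_{C'}(p)|.
$$
The uninformative channel is $\mathsf 0$ and the noiseless channel is $\mathsf 1$. The channel $C^\theta$ applies $C$ and then erases the output with probability $1-\theta$, so $I_{C^\theta}=\theta I_C$.

A *source* is a law $P$ on $\mathcal X^n$, for any $n$. Let $Y$ be the result of sending each token of $X\sim P$ through $C$. Write $\Pi_i=P_{X_i\mid Y_{-i}}\in\Delta$ for the extrinsic posterior, and define
$$
\mu_P(C)=\frac1n\sum_{i=1}^n\operatorname{Law}(\Pi_i),\qquad G_P(C)=\frac1nI(X;Y),\qquad h_P=\frac1nH(X).
$$
We call the map $\mu_P$ the *profile* of $P$. Given $\Pi_i$, the token $X_i$ has law $\Pi_i$, and tilting $\Pi_i$ by the channel gives $P_{X_i\mid Y}$. The profile therefore determines every token-averaged loss of the exact denoiser. Its barycenter is the average token distribution, whatever the channel.

For a set $K$ of channels, let
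$$
d_K(\mu,\mu')=\sup_{C\in K}\|\mu(C)-\mu'(C)\|.
$$
A *limit source* is a limit of profiles that converge uniformly over all channels. It is thus approximated by one sequence of ordinary sources on every channel at once. The set of limit sources is $\mathcal S$.

### 2.2 GEXIT Background

We let time run in the sampling direction, opposite to [1].

**Definition 2.1 (Admissible path).** A family $W=(W_t)_{0\le t\le1}$ is admissible if $W_0=\mathsf 0$, $W_1=\mathsf 1$, the channel $W_t$ is a degraded version of $W_{t'}$ for $t<t'$, and Conventions (C1)–(C2) of Appendix A hold. Its GEXIT kernel and GEXIT curve are
$$
\kappa_t(p)=\partial_tI_{W_t}(p),\qquad g^W_\mu(t)=\langle\mu(W_t),\kappa_t\rangle .
$$
A set $K$ of channels *avoids* $W$ if $\inf_{C\in K}D(C,W_t)>0$ for every $0<t<1$. Two paths are *disjoint* if each avoids the other.

The next lemma records the area theorem in this notation.

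**Lemma 2.2 (Area theorem, adapted from [5]).** The set $\mathcal S$ is convex. The quantities $G$ and $h=G(\mathsf 1)$ extend continuously to $\mathcal S$, and for every admissible $W$,
$$
G_\mu(C)=\int_0^1\langle\mu(C^\theta),I_C\rangle\,d\theta,\qquad h_\mu=\int_0^1g^W_\mu(t)\,dt. \tag{1}
$$
The map $\mu\mapsto g_\mu^W$ is uniformly continuous from $d_W$ to $L^1(0,1)$.

See Appendix A.1 for the proof.

## 3 The Converse to the Conservation Law

### 3.1 Prescribing the Mutual Information

For priors $p_1,\dots,p_m\in\Delta$, give each channel the coordinates
$$
z(C)=\big(I_C(p_1),\dots,I_C(p_m)\big).
$$
With enough priors, these coordinates resolve $D$ to any accuracy.

**Theorem 3.1 (Realization).** For every list of priors there is a $\mu_*\in\mathcal S$ with the following property. If $\psi\in C^\infty(\mathbb R^m)$ vanishes near the origin and $\varepsilon>0$ is small enough, then
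$$
\mu_\varepsilon(C)=\mu_*(C)+\varepsilon\sum_{j=1}^m\partial_j\psi(z(C))\,\sigma_{p_j} \tag{2}
$$
is a limit source. For every channel $C$, it satisfies
$$
G_{\mu_\varepsilon}(C)=G_{\mu_*}(C)+\varepsilon\,\psi(z(C)). \tag{3}
$$

Appendix A.3 contains the proof. As an example, let $\psi$ be a bump centered at an informative channel $C_0$. The two sources then differ at $C_0$, yet they have the same mutual information and the same posterior law outside an arbitrarily small neighborhood of $C_0$.

**Theorem 3.2 (Converse to the area theorem).** Let $W^1,\dots,W^k$ be pairwise disjoint admissible paths, and let $\beta_1,\dots,\beta_k\in C_c^\infty(0,1)$. There exist $\mu,\mu'\in\mathcal S$ and $\varepsilon>0$ with
$$
g^{W^j}_{\mu'}-g^{W^j}_{\mu}=\varepsilon\beta_j\qquad(j=1,\dots,k)
$$
if and only if $\int\beta_1=\dots=\int\beta_k$.

The proof is in Appendix A.4. It follows that if bounded weights $w_j$ satisfy $\sum_j\int w_j\,g_P^{W^j}=0$ for all sources, then the weights are almost everywhere constants that sum to zero. The same conclusion holds for the mismatched curves of [1], since these include the matched ones.

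### 3.2 Conserved Quantities

Call a real function $F$ of sources *local on $K$* if it is uniformly continuous with respect to $d_K$, with one modulus for all lengths $n$. Examples on a path include the optimal cross-entropy training loss, the cumulative GEXIT area up to a given time, and continuous functions of finitely many such quantities. No linearity or additivity is required.

**Theorem 3.3 (Classification).** Let $W$ be admissible and let $K$ avoid $W$. If $F$ is local on $W$ and local on $K$, then $F$ is a uniformly continuous function of
$$
T(P)=\big(h_P,\ \mu_P(\mathsf 0),\ \mu_P(\mathsf 1)\big).
$$
Conversely, every uniformly continuous function of $T$ is local on every admissible path.

The last two entries of $T$ are conserved trivially, because all paths share their endpoints. The set $K$ may be one other path or a finite union of them. Pooling several other noises therefore yields no further conserved quantity.

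**Corollary 3.4 (Curves share only their area).** In Theorem 3.3, suppose also that $F$ is a uniformly continuous function of $g^W_P\in L^1(0,1)$. Then $F$ is a function of $h_P$ alone.

**Corollary 3.5 (A path is necessary).** Suppose that $h$ is local on a set $K$. Then for every $\gamma>0$ there are channels $\mathsf 0=C_0,C_1,\dots,C_N=\mathsf 1$ with $C_1,\dots,C_{N-1}\in K$ and $D(C_{j-1},C_j)\le\gamma$ for all $j$.

These statements are proved in Appendices A.5–A.7.

### 3.3 Special Cases

**Masked diffusion.** The token is revealed with probability $t$, so $\kappa_t(p)=H(p)$.

**Uniform channel.** The token is kept with probability $t$ and is otherwise resampled uniformly, so
$$
I_{W_t}(p)=H(tp+(1-t)u)-H(te_x+(1-t)u).
$$

**Gaussian diffusion.** For an injective embedding $f$, the output is $\sqrt\rho\,f(X)+Z$, with $Z$ standard normal and $\rho=t/(1-t)$. The I-MMSE relation [6] gives $\kappa_t(p)=\operatorname{mmse}(p,\rho)/(2(1-t)^2)$.

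**Proposition 3.6.** For every $q\ge2$, these three paths are admissible and pairwise disjoint. Two Gaussian paths are disjoint whenever the distance matrices of their embeddings are not proportional.

The proof is in Appendix A.8. Thus two limit sources can have identical masked and uniform curves and still require different Gaussian equal-information schedules. Changing the shape of the embedding is already enough to leave entropy as the only nontrivial conserved quantity.

## 4 Construction

### 4.1 Superposition Codes with Random Rates

A *tower* is a joint law of finite random variables $U_0,\dots,U_L,X$ in which each $U_{\ell-1}$ is a function of $U_\ell$. Let $\nu_\ell$ be the law of $P_{X\mid U_\ell}$. With $Y$ the output of $C$ on input $X$, put $J_\ell(C)=I(U_\ell;Y\mid U_0)$.

**Lemma 4.1 (Profile of a superposition code).** Let $0=r_0<r_1<\dots<r_L$ be bounded random variables such that $r_k-r_j$ has no atoms for $j<k$. Then
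$$
\mu(C)=\sum_{k=0}^L\Pr\Big[k=\arg\max_{0\le\ell\le L}\big(J_\ell(C)-r_\ell\big)\Big]\,\nu_k \tag{4}
$$
is a limit source.

At the maximizing index $k$, the observations decode the first $k$ layers, and the later layers look like independent noise. Appendix A.2 proves this uniformly over channels.

### 4.2 Choosing the Rates

Put $M(y)=\max(0,y_1,\dots,y_m)$ and $\mathcal L=\partial_1\cdots\partial_m(\partial_1+\dots+\partial_m)$. Since $\sum_\ell\partial_\ell M=1-\prod_\ell\mathbf 1\{y_\ell<0\}$, we have, as distributions,
$$
\mathcal LM=(-1)^{m+1}\delta_0. \tag{5}
$$
If $L=m$ and the rates have density $\lambda$, the probability of an index $k\ge1$ in (4) is $\partial_k(M*\lambda)$, evaluated at $(J_1,\dots,J_m)$. By (5), adding $(-1)^m\mathcal L\phi$ to $\lambda$ subtracts exactly $\phi$ from $M*\lambda$. This gives Theorem 3.1.

### 4.3 From Small Perturbations to Large Ones

Theorem 3.3 compares sources that may be far apart, whereas Theorem 3.1 supplies only small perturbations. To bridge the difference, we append a short auxiliary source and alternate two moves. The first perturbs the auxiliary source in a way that $K$ cannot see. The second restores it and makes a compensating change in the main source, which $W$ cannot see. Neither move changes $F$, and the auxiliary source can be reused as often as needed.

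## 5 Limitations

We determine the exact relations between noise paths, but not the inequalities between them. Such inequalities exist [9, 10], which is why $\varepsilon$ must be small in Theorems 3.1 and 3.2. Approximately conserved quantities are not excluded.

Uniformity in the length is essential, since exact localization to a neighborhood of one channel is impossible at finite $n$. Our sources are random codes, and a narrower family, such as first-order Markov chains, may obey further relations. The classification concerns exact posteriors and their law at each noise level. It does not cover statistics that follow one sample across noise levels or query a denoiser at chosen inputs.

## 6 Related Work

The area theorem is due to Ashikhmin, Kramer and ten Brink for erasures [4], and to Méasson, Montanari, Richardson and Urbanke for general channels [5]. Its mismatched form for diffusion is in [1], and extrinsic posteriors also appear as leave-one-out denoisers in [7]. These works establish identities, whereas we show that the list of conserved quantities is complete. Axiomatic characterizations of entropy [2, 3] start from additivity or a chain rule. Theorem 3.3 assumes neither.

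The closest predecessor of Theorem 3.1 is the entropy characterization problem of Körner and Marton [8], which treats the joint behavior of one source on two channels. It describes the boundary of the achievable region, which we do not, while our theorem controls all channels at once. Inequalities between erasure and bit-flip noise appear in [9, 10]. Kireeva and Mourrat [11] show that mutual information need not be concave in the mixture of channels. Chen and Wang [12] separate masked diffusion from uniform and Gaussian diffusion by the width of a critical window.

Several tools are borrowed. Lemma 4.1 combines superposition coding [13] with the standard soft-covering argument [14], and staircase curves of such codes are known for Gaussian noise [15, 16]. Identities like (5) underlie the theory of box splines [17]. The reuse of a small auxiliary system resembles the cancellation law of Lieb and Yngvason [18].

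## 7 Conclusion

Two disjoint noise paths conserve the entropy and their common endpoints, and nothing else that is a dimension-free continuous function of the marginal posterior laws. Other features of a denoising curve depend on the channel as well as the data, even for a perfect denoiser. Describing all inequalities between the curves of different noises remains open.

## A Deferred Proofs

**Smoothness conventions.**

- **(C1)** For each $p$, the map $t\mapsto I_{W_t}(p)$ is continuous on $[0,1]$ and $C^\infty$ on $(0,1)$.
- **(C2)** The kernel $\kappa_t(p)$ is jointly continuous on $(0,1)\times\Delta$, and $\kappa_t(u)>0$.

We use two elementary facts. First, the functions $I_C$ are equicontinuous. If $|p-p'|=2\eta$, write $p=(1-\eta)w+\eta r$ and $p'=(1-\eta)w+\eta r'$ with $w,r,r'\in\Delta$. Revealing the mixture component lowers mutual information by an amount between $0$ and the binary entropy $h_2(\eta)$. Hence $|I_C(p)-I_C(p')|\le h_2(\eta)+\eta\log q$. For any $\gamma>0$, every sufficiently fine list of priors therefore satisfies
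$$
\|z(C)-z(C')\|_\infty\ge D(C,C')-\gamma\quad\text{for all }C,C'. \tag{6}
$$

Second, for $t<t'$, degradation makes $I_{W_{t'}}-I_{W_t}$ nonnegative and concave. For each $p$ there is a $p'\in\Delta$ with $u=\frac1qp+\frac{q-1}qp'$, so
$$
D(W_t,W_{t'})\le q\,[I_{W_{t'}}(u)-I_{W_t}(u)],\qquad 0\le\kappa_t(p)\le q\,\kappa_t(u). \tag{7}
$$

### A.1 Proof of Lemma 2.2

Concatenating independent sources averages their profiles in proportion to their lengths. Repeated copies give all rational weights, so $\mathcal S$ is convex.

Suppose token $i$ passes through its own channel $C_i$. The chain rule gives
$$
I(X;Y)=I(X;Y_{-i})+\mathbb E\,I_{C_i}(\Pi_i), \tag{8}
$$
where neither the first term nor $\Pi_i$ depends on $C_i$. Taking $C_i=C^{\theta_i}$ and differentiating along the diagonal proves the first formula in (1). By equicontinuity, that formula is continuous in $\mu$.

For $t<t'$, couple the observations by degradation. Let $\tilde\Pi_i$ be the extrinsic posterior when each other token is observed at either $t$ or $t'$. Pinsker's inequality and (8) give
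$$
\mathbb E|\tilde\Pi_i-\Pi_i(t)|^2\le2nD(W_t,W_{t'}).
$$
By (7), $t\mapsto\mu_P(W_t)$ is continuous on $[0,1]$. Now switch the tokens from $t$ to $t'$ one at a time in (8). This shows that $G_P(W_t)$ is continuous on $[0,1]$ and, by (C2), has derivative $g_P^W(t)$ on $(0,1)$. The second formula in (1) follows for ordinary sources.

Let $\omega_t$ be the least concave modulus of continuity of $\kappa_t$. Then $|g^W_\mu(t)-g^W_{\mu'}(t)|\le\omega_t(d_W(\mu,\mu'))$. By (7), $\omega_t\le q\kappa_t(u)$, which is integrable. Dominated convergence gives the claimed uniform continuity and extends the formula to $\mathcal S$. ∎

### A.2 Proof of Lemma 4.1

**The code.** First fix the rates. Build a tree in which each node at depth $\ell-1$ has $\lceil e^{n(r_\ell-r_{\ell-1})}\rceil$ children. Label the root by $n$ independent copies of $U_0$. Label each child independently by applying $P_{U_\ell\mid U_{\ell-1}}$ to each coordinate of its parent's label. Given this codebook, the source picks a uniform branch $v_0,\dots,v_L$ and applies $P_{X\mid U_L}$ to each coordinate of the leaf's label.

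Suppose that some $k$ and $\gamma>0$ satisfy
$$
J_k-r_k\ge J_j-r_j+\gamma\qquad(j\ne k). \tag{9}
$$
We show that the codebook-averaged profile at $C$ tends to $\nu_k$. Every $o(1)$ below is uniform over channels and rates satisfying (9). By symmetry, it suffices to consider token $1$.

Put $Z=Y_{-1}$ and $O=(X_1,Z)$. For a node $v$ at depth $j$, let $P_v(o)$ be the product density of $O$ obtained by taking the label of $v$ as $U_j^n$. Let $P_v(z)$ be its marginal. If $w$ descends from $v$, then $P_w(o)$ has conditional mean $P_v(o)$ given the label of $v$.

For $j>j'$, the single-letter log-likelihood ratio between depths $j$ and $j'$ equals
$$
\log P(U_j\mid U_{j'},Y)-\log P(U_j\mid U_{j'}).
$$
Its mean is $J_j-J_{j'}$, and its second moment is bounded in terms of the alphabet of $U_L$ alone. Chebyshev's inequality shows that, with probability $1-o(1)$,
$$
\Big|\log\frac{P_{v_j}(O)}{P_{v_k}(O)}-n(J_j-J_k)\Big|\le\frac{n\gamma}2\quad\text{for all }j, \tag{10}
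$$
and likewise with $Z$ in place of $O$.

**The first $k$ layers are decoded.** Call a node $v$ at depth $k$ plausible if
$$
P_v(Z)\ge e^{n(J_k-J_j-\gamma/2)}P_b(Z)
$$
for each $j<k$, where $b$ is its ancestor at depth $j$. By (10), $v_k$ is plausible with probability $1-o(1)$.

Consider a wrong node whose last common ancestor with $v_k$ is $v_j$. Given the true branch and $Z$, its likelihood has mean $P_{v_j}(Z)$. By Markov's inequality, it is plausible with probability at most $e^{-n(J_k-J_j-\gamma/2)}$. There are at most $2^Le^{n(r_k-r_j)}$ such nodes. By (9), some wrong node is plausible with probability at most $L2^Le^{-n\gamma/2}$. Thus $v_k$ can be recovered from $Z$ and the codebook with probability $1-o(1)$.

**The later layers are invisible.** Given the codebook and $v_k$, the density $\bar P$ of $O$ is the average of $P_w$ over the leaves $w$ below $v_k$. Write $\bar P=\bar P'+\bar P''$, where $\bar P'$ keeps the term $P_w(o)$ only if
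$$
P_b(o)\le e^{n(J_j-J_k+\gamma/2)}P_{v_k}(o)
$$
for every $j>k$, with $b$ the node at depth $j$ on the branch to $w$. By (10), $\mathbb E\int\bar P''=o(1)$.

Fix $o$ and the label of $v_k$. Two terms whose branches separate at $v_k$ are independent. If their last common node has depth $j>k$, conditioning on its label bounds their expected product by
$$
e^{n(J_j-J_k+\gamma/2)}P_{v_k}(o)^2.
$$
The fraction of such ordered pairs is at most $e^{-n(r_j-r_k)}$. Hence (9) gives $\operatorname{Var}\bar P'(o)\le Le^{-n\gamma/2}P_{v_k}(o)^2$. Since $\bar P$ has conditional mean $P_{v_k}$,
$$
\mathbb E\int|\bar P-P_{v_k}|\le\sqrt L\,e^{-n\gamma/4}+2\,\mathbb E\int\bar P''=o(1).
$$

**The posterior.** Let $\pi$ be $P_{X\mid U_k}$ evaluated at the first coordinate of the label of $v_k$. It has law $\nu_k$, and $P_{v_k}(x,z)=\pi(x)P_{v_k}(z)$. With the codebook always included in the conditioning,
$$
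\mathbb E\,|P_{X_1\mid Z,v_k}-\pi|\le2\,\mathbb E\int|\bar P-P_{v_k}|=o(1).
$$
Decoding supplies a function $\tilde\pi$ of $Z$ and the codebook with $\mathbb E|\tilde\pi-\pi|=o(1)$. Jensen's inequality gives $\mathbb E|\Pi_1-\tilde\pi|\le\mathbb E|P_{X_1\mid Z,v_k}-\tilde\pi|$. Therefore $\mathbb E|\Pi_1-\pi|=o(1)$.

**Random rates.** The differences $r_k-r_j$ have uniformly continuous distribution functions. So the probability that no $k$ satisfies (9) tends to zero with $\gamma$, uniformly in $C$. For each $n$, the rates and codebooks produce only finitely many sources, so their average profile lies in $\mathcal S$ by convexity. Letting $n\to\infty$ and then $\gamma\to0$ gives uniform convergence to (4). ∎

### A.3 Proof of Theorem 3.1

Let $w_{kj}=(1+\mathbf 1\{k=j\})/(m^2+m)$ for $1\le k,j\le m$. These weights sum to one and form an invertible matrix. Let $U_0=(k,j)$ with probability $w_{kj}$, and draw $X$ from $p_j$. Let $U_\ell$ consist of $U_0$, together with $X$ when $k\le\ell$. The matrix $A_{\ell j}=\sum_{k\le\ell}w_{kj}$ is invertible, and this tower has
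$$
J_\ell(C)=(Az(C))_\ell,\qquad \nu_\ell=\nu_0-\sum_jA_{\ell j}\,\sigma_{p_j}.
$$

Put $\Gamma=\{0<r_1<\dots<r_m<1+\log q\}$. For any probability density $\lambda$ on $\Gamma$, Lemma 4.1 and the chain rule give the limit source
$$
\mu^\lambda(C)=\nu_0-\sum_j\frac{\partial}{\partial z_j}\big[(M*\lambda)(Az)\big]\Big|_{z=z(C)}\sigma_{p_j}. \tag{11}
$$
Let $\lambda_*$ be the uniform density on $\Gamma$, and set $\mu_*=\mu^{\lambda_*}$.

All channel coordinates lie in $B=[0,\log q]^m$. Because the weights are positive, $A$ maps $B\setminus\{0\}$ into $\Gamma$. So $A(B\cap\operatorname{supp}\psi)$ is a compact subset of $\Gamma$. Multiplying $\psi\circ A^{-1}$ by a cutoff gives $\phi\in C_c^\infty(\Gamma)$ with $\phi(Az)=\psi(z)$ near $B$.

The function $\mathcal L\phi$ is bounded, is supported in $\Gamma$, and has integral zero. Thus $\lambda=\lambda_*+\varepsilon(-1)^m\mathcal L\phi$ is a probability density for small $\varepsilon$. By (5), $M*\lambda=M*\lambda_*-\varepsilon\phi$, and (11) becomes (2).

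Finally, $\langle\sigma_{p_j},I_C\rangle=z_j(C)$ and $z(C^\theta)=\theta z(C)$. Writing $z=z(C)$, formula (1) gives
$$
G_{\mu_\varepsilon}(C)-G_{\mu_*}(C)=\varepsilon\int_0^1\nabla\psi(\theta z)\cdot z\,d\theta=\varepsilon\psi(z).\qquad∎
$$

### A.4 Proof of Theorem 3.2

**Lemma A.1 (Extension from a path).** Let $K$ avoid $W$, and let $a_1,\dots,a_m\in C_c^\infty(0,1)$ satisfy $\int\sum_ja_j(t)\kappa_t(p_j)\,dt=0$. After enlarging the list of priors and padding $a$ with zeros, there is a smooth $\psi$ that vanishes near the origin and near $z(K)$, and satisfies $\nabla\psi(z(W_t))=a(t)$ for all $t\in[0,1]$.

*Proof.* Let $E\subset(0,1)$ be a compact interval containing the support of $a$, and write $\zeta(t)=z(W_t)$. By (7) and compactness, the arc $\{W_t:t\in E\}$ has positive $D$-distance from $K$. By (6), we may enlarge and reorder the list so that $p_1=u$ and the sets $\zeta(E)$ and $z(K)$ are at distance at least $2\gamma>0$.

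Put $b(t)=\int_0^ta\cdot\zeta'$. The hypothesis makes $b$ vanish outside $E$. By (C1)–(C2), $\tau=\zeta_1^{-1}(z_1)$ is a smooth function of $z_1\in(0,\log q)$. Let $\chi$ be a smooth cutoff, equal to one near $0$ and supported in the ball of radius $\gamma$. Define
$$
\psi(z)=\chi(z-\zeta(\tau))\,\big[b(\tau)+a(\tau)\cdot(z-\zeta(\tau))\big],
$$
and extend it by zero. Its support lies within $\gamma$ of $\zeta(E)$ and has $z_1\in\zeta_1(E)$. So $\psi$ is smooth and vanishes where required. On the curve, its gradient is $a+(b'-a\cdot\zeta')\nabla\tau=a$. ∎

Necessity in Theorem 3.2 follows from (1). For sufficiency, take $p_1=u$. Choose a smooth $\psi_0(z_1)$ that is zero near $0$ and equals the common integral near $\log q$. Then
$$
\tilde\beta_j(t)=\beta_j(t)-\frac d{dt}\psi_0\big(I_{W^j_t}(u)\big)
$$
lies in $C_c^\infty(0,1)$ and has integral zero. Apply Lemma A.1 to $W^j$, with $K$ the union of the other paths and $a_1=\tilde\beta_j/\kappa^j_t(u)$, to obtain $\psi_j$. Merge the lists of priors and put $\psi=\psi_0+\sum_j\psi_j$. By (2), the curves of $\mu_\varepsilon$ and $\mu_*$ along $W^j$ differ by
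$$
\varepsilon\frac d{dt}\psi(z(W^j_t))=\varepsilon\beta_j(t).\qquad∎
$$

### A.5 Proof of Theorem 3.3

The converse statement follows from Lemma 2.2. For the direct statement, extend $F$ to $\mathcal S$ by continuity. The extension is uniformly continuous for both $d_W$ and $d_K$. In particular, it takes equal values on limit sources that agree on $W$, and on those that agree on $K$.

Call $\mu\in\mathcal S$ *simple* if $\mu(W_t)=\sum_jc_j(t)\delta_{p_j}$ for finitely many priors, with coefficients that are smooth and constant near both endpoints.

**Step 1: simple sources with the same $T$ have the same $F$.** Let $\mu,\mu'$ be two such sources, and write
$$
\mu'(W_t)-\mu(W_t)=\sum_ja_j(t)\delta_{p_j}.
$$
The endpoints agree, so $a_j\in C_c^\infty(0,1)$. The barycenters agree, so $\sum_ja_j\hat p_j=0$ and the difference equals $\sum_ja_j\sigma_{p_j}$. The entropies agree, so (1) gives the hypothesis of Lemma A.1.

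That lemma and Theorem 3.1 give $\mu_*,\mu_\varepsilon\in\mathcal S$ that agree on $K$ and satisfy $\mu_\varepsilon-\mu_*=\varepsilon(\mu'-\mu)$ on $W$. For $\eta\in(0,1)$ and $\theta,s\in[0,1]$, define
$$
\xi(\theta,s)=(1-\eta)\big[(1-\theta)\mu+\theta\mu'\big]+\eta\big[(1-s)\mu_*+s\mu_\varepsilon\big]\in\mathcal S.
$$
On $K$, this does not depend on $s$. On $W$, it depends only on $(1-\eta)\theta+\eta\varepsilon s$. Hence, whenever the arguments lie in $[0,1]$,
$$
F(\xi(\theta,0))=F(\xi(\theta,s))=F\Big(\xi\Big(\theta+\frac{\eta\varepsilon s}{1-\eta},\,0\Big)\Big).
$$
Finitely many such steps give $F(\xi(0,0))=F(\xi(1,0))$. Letting $\eta\to0$ gives $F(\mu)=F(\mu')$.

**Step 2: a supply of simple sources.** For measures of equal mass, write $\nu\preceq\nu'$ if there is a martingale coupling from $\nu$ to $\nu'$. This relation is transitive and is preserved by sums. A *chain* is a sequence $\nu_0\preceq\dots\preceq\nu_L$ of finitely supported laws on $\Delta$.

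Given a chain, a grid $0=t_0<\dots<t_L=1$ and $\eta\in(0,1)$, we construct a simple $\mu$ with
$$
\mu(\mathsf 0)=(1-\eta)\nu_0+\eta\delta_u,\qquad\mu(\mathsf 1)=(1-\eta)\nu_L+\eta\hat u,
$$
such that on $[t_{\ell-1},t_\ell]$ the law $\mu(W_t)$ is within $2\eta$ of a convex combination of $\nu_{\ell-1}$ and $\nu_\ell$.

With probability $1-\eta$, run a martingale with these marginals, let $U_\ell$ be its history, and draw $X$ from its final value. With probability $\eta$, draw $X$ uniformly and reveal it at a uniformly chosen level in $\{1,\dots,L\}$. Let $U_0$ record which case occurred and the chosen level.

For this tower, $R_\ell(t)=J_\ell(W_t)-J_{\ell-1}(W_t)$ is a nondecreasing function plus $(\eta/L)I_{W_t}(u)$, so it is strictly increasing. Draw independent times $\tau_\ell$ with smooth densities compactly supported in $(t_{\ell-1},t_\ell)$, and set $r_\ell-r_{\ell-1}=R_\ell(\tau_\ell)$. Lemma 4.1 applies. At $W_t$, its maximizing index is almost surely $\#\{\ell:\tau_\ell<t\}$, which gives the stated properties.

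**Step 3: every source is close to a chain.** Fix a source $P$ and $\delta>0$. Choose a grid on whose intervals $\mu_P(W_t)$ varies by at most $\delta$. Couple the observations by degradation and pick a uniform token. Its extrinsic posteriors $\Pi(t_\ell)$ form a martingale.

Partition $\Delta$ into finitely many cells of diameter at most $\delta$, and let $\mathcal F_\ell$ record the cells visited up to step $\ell$. Then
$$
\mathbb E[\Pi(t_L)\mid\mathcal F_\ell]=\mathbb E[\Pi(t_\ell)\mid\mathcal F_\ell]
$$
is a finitely valued martingale within $\delta$ of $\Pi(t_\ell)$. Its laws form a chain with $\|\nu_\ell-\mu_P(W_{t_\ell})\|\le\delta$.

**Step 4: matching the endpoints.** Suppose that each entry of $T(P)$ is within $\delta$ of the corresponding entry of $T(P')$. Take chains $(\nu_\ell)$ and $(\nu'_\ell)$ from Step 3. We change each law by $O(\delta)$, with an absolute constant, so that the two chains have the same endpoints.

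For $w\in\mathbb R_+^{\mathcal X}$, let $\alpha(w)=|w|\delta_{w/|w|}$, with $\alpha(0)=0$. Then
$$
\alpha(w+w')\preceq\alpha(w)+\hat w',\qquad\|\alpha(w+w')-\alpha(w)-\hat w'\|\le4|w'|. \tag{12}
$$
The first relation holds because its left side is one atom at the barycenter of its right side. For the second, mass $|w|$ moves by at most $2|w'|/|w+w'|$, and mass $|w'|$ moves by at most $2$.

Let $(\Pi,\Pi')$ be an optimal coupling of $\nu_0$ and $\nu_0'$. Put $v=\mathbb E(\Pi'-\Pi)_+$ and $v'=\mathbb E(\Pi-\Pi')_+$, so that $|v|=|v'|=s=O(\delta)$. Replace every $\nu_\ell$ by $(\nu_\ell+\hat v)/(1+s)$ and every $\nu'_\ell$ by $(\nu'_\ell+\hat v')/(1+s)$. By (12), the law
$$
\mathbb E\,\alpha(\Pi\vee\Pi')/(1+s)
$$
precedes both initial laws and is within $O(\delta)$ of each. Make it their common initial law.

The chains now have equal barycenters. An optimal coupling $(\Pi,\Pi')$ of their final laws therefore has $\mathbb E(\Pi-\Pi')_+=\mathbb E(\Pi'-\Pi)_+=:v''$, with $|v''|=O(\delta)$. By (12), the law
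$$
\mathbb E\,\alpha(\Pi\wedge\Pi')+\hat v''
$$
follows both final laws and is within $O(\delta)$ of each. Make it their common final law.

Step 2 with $\eta=\delta$ now gives simple sources $\mu,\mu'$ with the same endpoints. They lie within $O(\delta)$ of $\mu_P$ and $\mu_{P'}$, respectively, in $d_W$.

**Step 5: matching the entropies.** By Lemma 2.2, $|h_\mu-h_{\mu'}|\to0$ as $\delta\to0$, uniformly in $P$ and $P'$. Apply Lemma 4.1 with $U_0$ constant, $U_1=X$ uniform, and a smooth rate density compactly supported in $(0,\log q)$. The result is simple, has endpoints $\delta_u$ and $\hat u$, and has entropy $\mathbb Er_1$ by (1). Fix two such sources with different entropies.

Mix one into $\mu$ and the other into $\mu'$, in the appropriate order and with a common weight $O(|h_\mu-h_{\mu'}|)$. This equalizes the entropies and keeps the endpoints equal. By Step 1, the two mixtures have the same value of $F$. Their $d_W$-distances from $\mu_P$ and $\mu_{P'}$ tend to zero uniformly with $\delta$. Hence so does $|F(P)-F(P')|$. ∎

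### A.6 Proof of Corollary 3.4

Let $\bar p$ be the average token distribution of $P$. Take the chains of Step 3 with $\delta$ and the mesh tending to zero. Replace their first laws by $\delta_{\bar p}$ and their last laws by $\hat{\bar p}$, which preserves the chain property. Apply Step 2 with $\eta\to0$.

By (7) and dominated convergence, the resulting curves tend to $g^W_P$ in $L^1$. Their values of $F$ therefore tend to $F(P)$, while their triples $T$ tend to $(h_P,\delta_{\bar p},\hat{\bar p})$. Theorem 3.3 then shows that $F=\Phi(h,\bar p)$, with $\Phi$ uniformly continuous. This identity extends to $\mathcal S$, where always $0\le h\le H(\bar p)$.

Fix $h<H(p)$ and put $\theta=h/H(p)$. For each $r\in\Delta$, the constant profile $\theta\delta_p+(1-\theta)\hat r$ is a limit of product sources. Its curve is $\theta\kappa_t(p)$, which does not depend on $r$, and its entropy is $h$. As $r$ varies, its barycenter $\theta p+(1-\theta)r$ covers a neighborhood of $p$ in $\Delta$.

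Thus $\Phi(h,\cdot)$ is locally constant on the convex set $\{H>h\}$, and hence constant there. For $h<\log q$, continuity extends this to $\{H\ge h\}$. For $h=\log q$, that set is a single point. ∎

### A.7 Proof of Corollary 3.5

Suppose that no such sequence exists for some $\gamma$. Let $K_0$ be the part of $K\cup\{\mathsf 0,\mathsf 1\}$ reachable from $\mathsf 0$ by steps of length at most $\gamma$, and let $K_1\ni\mathsf 1$ be the rest. By (6), some list of priors puts $z(K_0)$ and $z(K_1)$ at positive distance. Choose a smooth $\psi$ equal to $0$ near the first set and to $1$ near the second. Theorem 3.1 gives two limit sources that agree on $K$ and whose entropies differ by $\varepsilon$. Their approximating sequences show that $h$ is not local on $K$. ∎

### A.8 Proof of Proposition 3.6

Degradation and Conventions (C1)–(C2) follow from the descriptions in Section 3.3.

For disjointness, fix symbols $a\ne b$. Under the fair prior on $\{a,b\}$, let $V=2P(a\mid Y)-1$, which has mean zero. For $|s|<1$,
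$$
I_C\Big(\frac{1+s}2e_a+\frac{1-s}2e_b\Big)=\text{(affine in }s)-\mathbb E\big[(1+sV)\log(1+sV)\big].
$$
The Taylor coefficients in $s$ give all higher moments of $V\in[-1,1]$. So two channels at $D$-distance zero have the same law of $V$.

At the endpoints, $V=0$ or $|V|=1$. For $0<t<1$, the three paths give different kinds of law:

- Under masking, $V$ has atoms at $0$ and $\pm1$.
- Under uniform noise, $V$ is finitely supported in $(-1,1)$ and is not identically zero.
- Under Gaussian noise, $V$ has no atoms.

In the Gaussian case, $\mathbb E|V|$ is the total variation distance between two normal laws, so it determines $\sqrt\rho\,\|f(a)-f(b)\|_2$. Agreement for all pairs $a,b$ forces proportional distance matrices.

In each stated case, an interior channel of one path therefore has positive distance from every channel of the other. By (7), each path is compact for $D$, so the infimum of these distances is positive. ∎
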